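# Sparse Recovery below the Degree Barrier via Polynomial Restriction Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse deterministic design matrices, namely adjacency matrices of bipartite graphs with $p$ left vertices, $n\ll p$ right vertices and left degree $d$. Their guarantees rest on an *uncertainty principle*: no vector of the kernel puts more than a fraction $1/k$ of its $\ell_1$ mass on one coordinate. Expansion, incoherence and restricted isometry can certify this only if $d\gtrsim k$, and random graphs do no better.

We break this barrier by an arbitrary power. For every fixed $L$ we construct explicit graphs that satisfy the uncertainty principle with
$$d=O(k^{1/L}\log p),\qquad \log n=O\big((\log p)^{1-1/L}\log^{1/L}(k\log p)\big).$$
Whenever $k\to\infty$ and $k=p^{o(1)}$, one can have both $d=k^{o(1)}$ and $n=p^{o(1)}$. When $p$ is polynomial in $k$, degree $k^{1-c}$ is compatible with the nearly optimal size $n=k^{2+\eta}$.

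These graphs give deterministic $\ell_\infty/\ell_1$ and $\ell_2/\ell_1$ recovery of order $k$ with $k^{o(1)}$ ones per column. In noisy regression they beat random graphs of the same degree by a polynomial factor. In particular, we attain the minimax $\ell_2$ rate for approximately $s$-sparse vectors with $s^{1/2-c}$ nonzero entries per column. No estimator can do so on a random graph of that degree.

## 1 Introduction

This article is about the number of nonzero entries that a good design matrix must have in each column. This number is the cost of updating a sketch when one coordinate of the signal changes. In a pooled experiment, it is the number of pools among which each specimen is divided.

Unbalanced expander graphs are the standard source of sparse designs. Y. de Castro [dC10, dC14] showed that they are suited to the lasso and the Dantzig selector, in prediction and in $\ell_1$ error. Selecting the large coefficients, or estimating in $\ell_2$, asks more of the design, and the known methods then need a large degree. Our aim is to show that the problem itself does not.

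### 1.1 The Degree of the Design Matrix

Let $\Phi\in\{0,1\}^{n\times p}$ be the adjacency matrix of a bipartite graph of left degree $d$. In 2008, Berinde *et al.* [BGI+08] proved that an expander with small expansion constant $\varepsilon$ satisfies
$$\|\gamma_S\|_1\le \frac{C}{d}\|\Phi\gamma\|_1+\frac1k\|\gamma\|_1\qquad(\gamma\in\mathbb R^p,\ |S|\le s),\tag{1}$$
with $1/k$ of order $\varepsilon$. This uncertainty principle drives the analysis of [dC10]. Its simplest case is
$$\|\gamma\|_\infty\le \frac{C}{d}\|\Phi\gamma\|_1+\frac1k\|\gamma\|_1 .\tag{2}$$
It says that $\Phi\beta$ determines each coordinate of $\beta$ to within $O(\|\beta\|_1/k)$. In data streams, this is the deterministic *point query*, or *heavy hitters*, problem.

#### The Barrier

If two left vertices share a neighbor then $\varepsilon\ge 1/(2d)$. Hence expansion proves (2) only for $k\lesssim d$. The constructions of [NNW14, LN18] also have degree at least of order $k$.

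V. Chandar [Cha10], and J. Nelson and H. L. Nguyen [NN13], showed that the usual sufficient conditions cannot do better. For $n\le p/k$, both the restricted isometry property of order $k$ and coherence $1/k$ force $d\gtrsim k$. In 2020, M. Cheraghchi and V. Nakos [CN20, §3.2] asked whether update time $k$ is necessary for heavy hitters. They regarded bounds of this kind as strong evidence that it is, unless $n$ is nearly linear in $p$. Random graphs obey the barrier too, see Proposition 1.

The barrier can be avoided when the compression is weak. For $n$ proportional to $p$, Tanner codes do so [GLW08]. An $L$-fold product of codes has degree about $k^{1/L}$, but it needs at least $p^{1-1/L}$ rows. To our knowledge, no construction had $d=o(k)$ and $n=p^{o(1)}$.

#### Uncertainty Principle

We prove that (2) holds, with $C=2^L$, on explicit graphs such that
$$d\le C_L\,k^{1/L}\log p,\qquad n\le\exp\Big(C_L(\log p)^{1-1/L}\log^{1/L}(k\log p)\Big).\tag{3}$$
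Here $L\ge2$ is any fixed integer. If $p\le k^A$, we also obtain
$$d\le Ck^{1-c},\qquad n\le Ck^{2+\eta},\tag{4}$$
for every $\eta>0$, with $c=c(A,\eta)>0$. Even dense matrices need of order $\min(p,k^2)$ rows, see [NNW14]. We also extend (3) to the full inequality (1), at the price of a factor $s^{1+\alpha}$ in $n$ and a polylogarithmic factor in $d$.

The idea is visible for $L=2$. The left vertices are bivariate polynomials. The $2m$ neighbors of a polynomial record its restrictions to the rows and columns of an $m\times m$ grid. For the difference $R$ of two polynomials, consider
$$\frac{\#\{\text{rows where }R=0\}}{m}+\frac{\#\{\text{columns where }R=0\}}{m}-\frac{\#\{\text{points where }R=0\}}{m^2}.$$
The last term costs no edge, because the value at a point can be read from its row. The expression equals $1$ when $R=0$. A single vanishing row, which is the collision responsible for the barrier, contributes $1/m-1/m=0$. The remaining error has order $1/m^2$, provided that $R$ cannot vanish along a curve through many grid points. We exclude such curves by restricting at several Frobenius powers of each coordinate.

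The same restrictions of a polynomial appear in key distribution [Blo84, BDH+92], and correlated powers appear in the codes of Parvaresh and Vardy [PV05]. Signed weights reduce the error of pseudorandom generators in [BCG20]. Our zero estimate is in the spirit of Faltings' product theorem [Fal91] and of variety evasive sets [DKL14], although its proof uses neither.

### 1.2 Estimation and Model Selection

Write $e_s(\beta)$ for the $\ell_1$ norm of $\beta$ outside its $s$ largest coordinates.

#### Basis Pursuit

With $d$ and $n$ as in (3) or (4), basis pursuit satisfies, for every $\beta^\star\in\mathbb R^p$,
$$\|\beta^{bp}-\beta^\star\|_\infty\le \frac{e_k(\beta^\star)}{k},\qquad \|\beta^{bp}-\beta^\star\|_2\le \frac{2\,e_k(\beta^\star)}{\sqrt k}.\tag{5}$$
The second inequality is the usual consequence of restricted isometry. Here it holds for matrices that are far too sparse to have that property.

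#### The Lasso and the Dantzig Selector

Consider $y=X\beta^\star+z$, where $X$ has columns of unit $\ell_2$ norm and $z\sim\mathcal N(0,\sigma^2I_n)$. For a graph this means $X=\Phi/\sqrt d$. Set
$$\Lambda=2\sigma\sqrt{\log p},\qquad \Theta_s=\{\beta:\ e_s(\beta)\le s\Lambda\}.$$
Suppose that $s^4\le p\le s^A$ and $n\le s^{1+\eta}$, with $\eta$ small. On a random graph, every estimator has worst-case error at least of order $\Lambda s/d$ over $\Theta_s$, already on one coordinate. On our graphs, for any fixed $L$ and for $d$ a small power of $s$, the lasso and the Dantzig selector satisfy
$$\|\hat\beta-\beta^\star\|_2\le C\Lambda\, s/d^{\,L-1}.$$
Their prediction error keeps the optimal order $\Lambda\sqrt s$.

The same lower bound shows that a random graph needs $d\gtrsim\sqrt s$ to reach the minimax $\ell_2$ rate $\Lambda\sqrt s$. We reach this rate with an explicit design that has $s^{1/2-c}$ nonzero entries per column.

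### 1.3 Organization of the paper

Section 2 collects the tools on uncertainty principles and proves the barrier for random graphs. Section 3 proves the zero estimate. Section 4 constructs the graphs and establishes (3), (4) and (5). Section 5 treats the lasso and the Dantzig selector. Section 6 obtains the minimax rate below degree $\sqrt s$.

## 2 Uncertainty Principle

All graphs are bipartite and left regular, with left vertex set $[p]$. The $j$-th column of $\Phi$ is $\Phi_j$. Constants $c,C>0$ depend only on the parameters declared fixed, and may change from line to line.

We certify uncertainty principles through an approximate left inverse, as in [JN11, NNW14].

**Definition 1 (Decoder)** — *A graph of left degree $d$ has a $(\mu,H,\tau)$-decoder if there are $v_1,\dots,v_p\in\mathbb R^n$ such that, for all $i\ne j$,*
$$\langle v_i,\Phi_i\rangle=1,\qquad |\langle v_i,\Phi_j\rangle|\le\mu,\qquad \|v_i\|_\infty\le H/d,\qquad \|v_i\|_2\le\tau/\sqrt d .$$

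The first two conditions give
$$|\gamma_i-\langle v_i,\Phi\gamma\rangle|\le\mu\|\gamma\|_1\qquad(\gamma\in\mathbb R^p).\tag{6}$$
Hence (2) holds with $C=H$ and $k=1/\mu$. The third condition implies the fourth with $\tau=H\sqrt{n/d}$.

The classical example is the *Reed–Solomon graph* [KS64, DeV07]. Its left vertices are $p$ polynomials of degree less than $D$ over $\mathbb F_Q$, where $Q^D\ge p$. A polynomial $f$ is joined to the points $(x,f(x))$. Thus $d=Q$ and $n=Q^2$, and $v_i=\Phi_i/Q$ is a $(D/Q,1,1)$-decoder.

A graph is an *$(s,\varepsilon)$-expander* if each set $I$ of at most $s$ left vertices has at least $(1-\varepsilon)d|I|$ neighbors. We use two known results.

**Theorem 1 (Explicit Expanders, [GUV09])** — *Fix $\alpha,\varepsilon>0$. For $2\le s\le p$ there is an explicit $(s,\varepsilon)$-expander with*
$$d\le C(\log p\,\log s)^{1+1/\alpha},\qquad n\le d^2s^{1+\alpha}.$$

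We may assume that $d$ is even, by duplicating the right vertices if necessary.

**Lemma 1 ([dC14, Lemma 3.2], after [BGI+08])** — *Let $X=\Phi/\sqrt d$ come from a $(2s,1/18)$-expander with $p>\max(d,18)$. Then, with $K=9/8$,*
$$\|\gamma_S\|_1\le K\sqrt s\,\|X\gamma\|_2+\tfrac18\|\gamma\|_1\qquad(\gamma\in\mathbb R^p,\ |S|\le s).\tag{7}$$

The *product* of two graphs $G$ and $G'$ is the graph whose $j$-th column is $\Phi_j\otimes\Phi'_j$. It has degree $dd'$ and $nn'$ right vertices.

**Lemma 2 (Products)** — *If $G$ and $G'$ have decoders with parameters $(\mu,H,\tau)$ and $(\mu',H',\tau')$, their product has a $(\mu\mu',HH',\tau\tau')$-decoder. If $G'$ is an $(s,\varepsilon)$-expander, so is its product with any $G$.*

*Proof* — For the first claim, take the vectors $v_i\otimes v_i'$. For the second, each neighbor of a set $I$ in $G'$ is the second component of at least $d$ neighbors of $I$ in the product. □

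A product with an expander turns a statement on coordinates into a statement on sets. Combining hashing with an inner matrix in this way goes back at least to Indyk [Ind07].

**Lemma 3 (From Coordinates to Sets)** — *Let $G$ have a $(\mu,H,\tau)$-decoder, and let $G'$ be an $(s,1/2)$-expander of even degree $d'$. Let $\Psi$ be the adjacency matrix of their product. For every $\gamma$ and every $|S|\le s$ there are $f,g\in\mathbb R_+^S$ such that $|\gamma_i|\le f_i+g_i$ on $S$ and*
$$\|f\|_1\le2\mu\|\gamma\|_1,\qquad \|g\|_1\le \frac{2H}{dd'}\|\Psi\gamma\|_1,\qquad \|g\|_2\le\frac{\sqrt2\,\tau}{\sqrt{dd'}}\|\Psi\gamma\|_2 .$$

*Proof* — For a right vertex $b$ of $G'$, let $\gamma^b$ be the restriction of $\gamma$ to the neighbors of $b$. Then $\Psi\gamma$ is the concatenation of the vectors $\Phi\gamma^b$, and $\sum_b\|\gamma^b\|_1=d'\|\gamma\|_1$.

By Hall's theorem, we can assign to the vertices $i\in S$ pairwise disjoint sets $B_i$, each made of $d'/2$ neighbors of $i$ in $G'$. Apply (6) to $\gamma^b$ and average over $b\in B_i$. This gives $|\gamma_i|\le f_i+g_i$ with
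$$f_i=\frac{2\mu}{d'}\sum_{b\in B_i}\|\gamma^b\|_1,\qquad g_i=\frac2{d'}\sum_{b\in B_i}|\langle v_i,\Phi\gamma^b\rangle| .$$
The two $\ell_1$ bounds follow by summing over the disjoint sets $B_i$. By the Cauchy–Schwarz inequality,
$$g_i^2\le \frac{2\tau^2}{dd'}\sum_{b\in B_i}\|\Phi\gamma^b\|_2^2,$$
which gives the last bound. □

We now explain why the usual graphs cannot work. Given maps $h_1,\dots,h_d:[p]\to[B]$, join each $j$ to the pairs $(r,h_r(j))$, so that $n=dB$. The graph is *pairwise independent* if the variables $h_r(j)$ are uniform and pairwise independent when $j$ is uniform in $[p]$. The *random graph* is obtained by drawing all the values $h_r(j)$ independently and uniformly.

**Proposition 1 (The Barrier)** —

1. *If the graph is pairwise independent and $p\ge2n$, there is $w\in\ker\Phi$ with $w_1\ge1/2$ and $\|w\|_1\le2d$.*
2. *For the random graph, with probability at least $1-2\delta$, there is $w$ with*
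$$w_1=1,\qquad \|w\|_1\le \frac{2d}\delta,\qquad \frac{\|\Phi w\|_2^2}{d}\le\frac{n}{\delta(p-1)} .$$

*Proof* — Put $\omega_j=B\,\#\{r:h_r(j)=h_r(1)\}-(d-1)$. In the first case, let $\mathbb E$ be the average over $j\in[p]$. In the second, let it be the expectation over a column $j\ge2$, given the first column. In both cases, pairwise independence gives
$$\mathbb E\big[\omega_j\mathbf 1\{h_r(j)=b\}\big]=\mathbf 1\{h_r(1)=b\}+\frac{d-1}B-\frac{d-1}B .$$
Thus $\mathbb E[\omega_j\Phi_j]=\Phi_1$. Moreover $\mathbb E|\omega_j|\le2d-1$ and $\mathbb E\omega_j^2=1+d(B-1)\le n$.

In the first case take $w_j=\mathbf 1\{j=1\}-\omega_j/p$, and note that $\omega_1\le n$.

In the second take $w_1=1$ and $w_j=-\omega_j/(p-1)$ for $j\ge2$. Then $\|w\|_1$ has mean at most $2d$. By independence of the columns, $\|\Phi w\|_2^2/d$ has mean at most $n/(p-1)$. Markov's inequality concludes. □

So (2) forces $k\le 4d$ in the first case. For a fixed constant $C$ and $p\gg n^2$, it forces $k\lesssim d$ in the second. The maps $h_r$ must therefore share information, and our construction is designed to make them do so.

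## 3 Bound on the Zeros

Let $L\ge2$, and let $a\ge 2$ and $q\ge2$ be powers of two. Let $\mathbb K$ be the algebraic closure of $\mathbb F_q$. Denote by $\mathcal P$ the space of polynomials in $\mathbb F_q[x_1,\dots,x_L]$ of degree less than $a$ in each variable.

For $R\in\mathcal P$, $u\in\mathbb K^L$ and $I\subset[L]$, consider the substitutions
$$x_l:=u_l^{\,a^{c_l}}\quad(l\in I),\qquad\text{where } c\in\{0,\dots,L-1\}^I .\tag{8}$$
Set $Z_I(R,u)=1$ if every one of them turns $R$ into the zero polynomial in the remaining variables. Set $Z_I(R,u)=0$ otherwise. In particular, $Z_\emptyset(R,u)=1$ only for $R=0$. Two properties are immediate.

- If $I\subset I'$ then $Z_I(R,u)\le Z_{I'}(R,u)$.
- For fixed $R$ and $I$, the condition $Z_I(R,u)=1$ is a system of polynomial equations in $u$, of total degree at most $L(a-1)a^{L-1}\le La^L$.

We study the alternating sum
$$\chi(R,u)=\sum_{\emptyset\ne I\subset[L]}(-1)^{|I|+1}Z_I(R,u).$$
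Clearly $\chi(0,u)=1$ and $|\chi(R,u)|\le2^L$.

In the rest of this section we fix $R\neq0$. Call $I$ *minimal at $u$* if $Z_I(R,u)=1$ and $Z_J(R,u)=0$ for every proper subset $J$ of $I$.

**Lemma 4 (Cancellation)** — *If $\chi(R,u)\ne0$, then each $l\in[L]$ belongs to a set that is minimal at $u$.*

*Proof* — We have $Z_I=1$ exactly when $I$ contains a minimal set. If $l$ is in no minimal set, then $Z_{I\cup\{l\}}=Z_I$ for every $I\not\ni l$. The terms of $\sum_I(-1)^{|I|+1}Z_I$ then cancel in pairs. This sum equals $\chi(R,u)$, because $Z_\emptyset=0$. □

The powers in (8) are there to make the next lemma true.

**Lemma 5 (Isolation)** — *Let $I_1,\dots,I_L$ be minimal at $u$, with $l\in I_l$ for each $l$. Then $u$ is an isolated point of the algebraic set*
$$V(I_1,\dots,I_L)=\{u'\in\mathbb K^L:\ Z_{I_l}(R,u')=1\text{ for all }l\}.$$

*Proof* — Suppose not. Then $u$ lies on an irreducible curve contained in this set. Expand the coordinate functions at a point above $u$ on the normalization of the curve. We obtain power series $\xi_1,\dots,\xi_L\in t\,\mathbb K[[t]]$, not all zero, such that $u+\xi$ satisfies all the defining equations.

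Choose $l$ with $\xi_l\ne0$. Put $I=I_l$ and $J=\{i\in I:\xi_i=0\}$. The set $J$ is a proper subset of $I$, so $Z_J(R,u)=0$. Hence there is $(c_i)_{i\in J}$ for which the substitution $x_i:=u_i^{a^{c_i}}$, $i\in J$, turns $R$ into a nonzero polynomial $R'$.

List $I\setminus J$ as $i_1,\dots,i_r$, so that the orders of vanishing $\nu_j$ of the series $\xi_{i_j}$ satisfy
$$1\le\nu_1\le\dots\le\nu_r .$$
Complete the vector $c$ by $c_{i_j}=j-1$, which is allowed since $r\le L$. Expand
$$R'=\sum_{e\in\{0,\dots,a-1\}^r}R_e\prod_{j=1}^r\big(x_{i_j}-u_{i_j}^{\,a^{j-1}}\big)^{e_j}.$$
The $R_e$ are polynomials over $\mathbb K$ in the variables outside $I$, and they are not all zero.

The characteristic is two and $a$ is a power of two, so
$$(u_{i_j}+\xi_{i_j})^{a^{j-1}}-u_{i_j}^{\,a^{j-1}}=\xi_{i_j}^{\,a^{j-1}}.$$
Therefore the equations attached to $I$ and $c$, evaluated at $u+\xi$, read
$$\sum_e R_e\prod_{j=1}^r\xi_{i_j}^{\,e_ja^{j-1}}=0 .\tag{9}$$

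The product indexed by $e$ has order $\sum_je_ja^{j-1}\nu_j$ in $t$. These orders are pairwise distinct. Indeed, if $j$ is the last position where $e$ and $e'$ differ, the two orders differ by at least
$$a^{j-1}\nu_j-(a-1)\sum_{j'<j}a^{j'-1}\nu_j=\nu_j>0 .$$
Among the terms of (9) with $R_e\ne0$, the one of least order thus cannot cancel. This is a contradiction. □

We use Bézout's inequality in the following form [HS80, Proposition 2.3]. The common zero set in $\mathbb K^L$ of finitely many polynomials of degree at most $\Delta$, where $\Delta\ge1$, has at most $\Delta^L$ irreducible components. In particular it has at most $\Delta^L$ isolated points.

**Proposition 2 (Bound on the Zeros)** — *For every nonzero $R\in\mathcal P$,*
$$\sum_{u\in\mathbb K^L}|\chi(R,u)|\le\big(L(2a)^L\big)^L .$$

*Proof* — By Lemmas 4 and 5, a point with $\chi(R,u)\ne0$ is isolated in some $V(I_1,\dots,I_L)$ with $l\in I_l$ for all $l$. There are $2^{L(L-1)}$ such tuples of sets. Each of them accounts for at most $(La^L)^L$ points, and each point contributes at most $2^L$. □

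The bound does not depend on $q$. By contrast, a single term $Z_I(R,\cdot)$ can equal one at $q^{L-1}$ points of $\mathbb F_q^L$.

## 4 Sparse Recovery via Restriction Graphs

Choose a set $U\subset\mathbb F_q$ of size $m$. For $l\in[L]$ and $\theta\in U$, define the linear map
$$h_{l,\theta}(P)=\Big(P|_{x_l=\theta},\ P|_{x_l=\theta^a},\ \dots,\ P|_{x_l=\theta^{a^{L-1}}}\Big)\in\mathbb F_q^{\,La^{L-1}},\qquad P\in\mathcal P .$$

**Definition 2 (Restriction Graph)** — *Let $p\le q^{a^L}$. The left vertices are $p$ distinct elements of $\mathcal P$. The right vertices are the triples $(l,\theta,b)\in[L]\times U\times\mathbb F_q^{La^{L-1}}$. Each $P$ is joined to $(l,\theta,h_{l,\theta}(P))$ for all $l$ and $\theta$.*

**Theorem 2 (Main Theorem)** — *The restriction graph has left degree $d=Lm$ and $n=Lm\,q^{La^{L-1}}$ right vertices. It has a $(\mu,H,\tau)$-decoder with*
$$\mu=\Big(\frac{L(2a)^L}{m}\Big)^L,\qquad H=2^L,\qquad \tau=2^L\sqrt{n/d}.$$

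*Proof* — Let $u\in U^L$ and $l\in I$. Each substitution (8) can be performed on $x_l$ first. Hence $Z_I(R,u)$ depends on $R$ only through $h_{l,u_l}(R)$. Write
$$Z_I(R,u)=\zeta_{l,I,u}\big(h_{l,u_l}(R)\big),$$
where $\zeta_{l,I,u}$ is a function on $\mathbb F_q^{La^{L-1}}$ with values in $\{0,1\}$. For a left vertex $P$, define
$$v_P(l,\theta,b)=\frac1{m^L}\sum_{\substack{u\in U^L\\ u_l=\theta}}\ \sum_{I\ni l}\frac{(-1)^{|I|+1}}{|I|}\,\zeta_{l,I,u}\big(b-h_{l,\theta}(P)\big).$$
Since $\sum_{I\ni l}1/|I|=(2^L-1)/L$, we have $\|v_P\|_\infty\le2^L/d$. The value of $\tau$ follows.

Let $P'$ be any left vertex, and sum $v_P$ over its neighbors. The maps $h_{l,\theta}$ are linear, and each nonempty $I$ appears once for each of its $|I|$ elements. Therefore
$$\langle v_P,\Phi_{P'}\rangle=\frac1{m^L}\sum_{u\in U^L}\chi(P'-P,u).$$
This equals $1$ if $P'=P$. Otherwise its absolute value is at most $\mu$, by Proposition 2. □

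We now choose the parameters. In each case below, a given neighbor of a given vertex is computed in time polynomial in $\log p$. The whole decoder is computed in time polynomial in $p$.

**Theorem 3 (Breaking the Barrier)** — *Fix $L\ge2$, $A\ge1$ and $\eta\in(0,1]$. Let $p\ge3$ and $2\le k\le p$. There are explicit graphs with $p$ left vertices and a $(1/k,H,\tau)$-decoder, with any one of the following sets of parameters.*

1. *$H=2^L$, and $d$ and $n$ satisfy (3).*
2. *$H=2^L$, $d\le Ck^{1/L}$ and $n\le p^\eta$, provided that $p\ge C$ and $k\le p^c$.*
3. *$H=4$, $d\le Ck^{1-\kappa}$, $n\le Ck^{2+\eta}$ and $\tau\le Ck^{\eta/2}$, provided that $p\le k^A$. Here $\kappa=\kappa(A,\eta)\in(0,1/4]$.*

*Proof* — (1) Put $\ell=\log_2p$ and $m=\lceil L4^L\ell\,k^{1/L}\rceil$. Let $q$ be the least power of two with $q\ge m$. Let $a\ge2$ be the least power of two with $a^L\log_2q\ge\ell$. Then
$$(a/2)^L\le\max(1,\ \ell/\log_2q)\le\ell ,$$
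so Theorem 2 gives $\mu\le1/k$. Moreover
$$\log_2n\le\log_2L+(1+La^{L-1})\log_2q\le C\big(\ell^{1-1/L}(\log_2q)^{1/L}+\log_2q\big).$$
It remains to note that $\log_2q\le C\log(k\log p)$ and $\log_2 q\le C\ell$.

(2) Fix a power of two $a>(L+1)/\eta$ and put $c=a^{-L}$. Let $q$ be the least power of two with $q\ge p^c$, and let $m=\lceil L(2a)^Lk^{1/L}\rceil$. Since $k\le q$, we have $m\le C\sqrt q\le q$ for large $p$. Theorem 2 gives $\mu\le1/k$ and
$$n\le Lq^{1+La^{L-1}}\le Cp^{(L+1)/a}.$$
This is at most $p^\eta$ for large $p$.

(3) Fix a power of two $a\ge2A/\eta$ and put $\kappa=A/a^2\le1/4$. Let $q$ be the least power of two with $q\ge k^\kappa$, so that $q^{a^2}\ge p$. The restriction graph with $L=2$ and $m=q$ has degree $2q$ and $2q^{2a+1}$ right vertices. It has a $(64a^4/q^2,\,4,\,4q^a)$-decoder.

Take its product with a Reed–Solomon graph. We choose $D=\lceil2A\rceil$, and we let $Q$ be the least power of two with $Q\ge64a^4Dk^{1-2\kappa}$. Then $Q\ge\sqrt k$, so $Q^D\ge p$. Lemma 2 gives $\mu\le1/k$, and
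$$d=2qQ\le Ck^{1-\kappa},\qquad n=2q^{2a+1}Q^2\le Ck^{2+2A/a},\qquad \tau=4q^a\le Ck^{A/a}.\qquad\square$$

Letting $L$ and $1/\eta$ grow slowly in part 2 gives $d=k^{o(1)}$ and $n=p^{o(1)}$, whenever $k\to\infty$ and $k=p^{o(1)}$.

By (6), each of these graphs is a deterministic sketch for streams with insertions and deletions. It stores the $n$ counters $\Phi\beta$, modifies $d$ of them per update, and returns any coordinate of $\beta$ to within $\|\beta\|_1/k$.

The next theorem gives the uncertainty principle for sets.

**Theorem 4 (Uncertainty Principle)** — *Fix $L\ge2$ and $\alpha>0$. For $p\ge3$ and $2\le s,k\le p$, there is an explicit graph with*
$$d\le Ck^{1/L}(\log p)^{3+2/\alpha},\qquad n\le s^{1+\alpha}\exp\Big(C(\log p)^{1-1/L}\log^{1/L}(k\log p)\Big),$$
*such that, for all $\gamma$ and all $|S|\le s$,*
$$\|\gamma_S\|_1\le\frac{2^{L+1}}d\|\Phi\gamma\|_1+\frac2k\|\gamma\|_1 .$$

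*Proof* — Apply Lemma 3 to the graph of Theorem 3(1) and the expander of Theorem 1. □

The *basis pursuit* estimator $\beta^{bp}$ minimizes $\|\beta\|_1$ subject to $\Phi\beta=\Phi\beta^\star$.

**Proposition 3 (Basis Pursuit)** — *If the graph has a decoder with $\mu\le1/(4k)$, where $k$ is an integer, then (5) holds for every $\beta^\star$.*

*Proof* — Let $\gamma=\beta^{bp}-\beta^\star$, and let $S$ index the $k$ largest coordinates of $\beta^\star$. By (6), $\|\gamma\|_\infty\le\|\gamma\|_1/(4k)$. Since $\|\beta^{bp}\|_1\le\|\beta^\star\|_1$,
$$\|\gamma\|_1\le2\|\gamma_S\|_1+2e_k(\beta^\star)\le\tfrac12\|\gamma\|_1+2e_k(\beta^\star).$$
Thus $\|\gamma\|_1\le4e_k(\beta^\star)$, which gives the $\ell_\infty$ bound. The $\ell_2$ bound follows from $\|\gamma\|_2^2\le\|\gamma\|_1\|\gamma\|_\infty$. □

## 5 Oracle Inequalities for the Lasso and the Dantzig Selector

We return to the model of Section 1.2. In what follows, $\hat\beta$ denotes either the lasso [Tib96] or the Dantzig selector [CT07]:
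$$\hat\beta\in\arg\min_\beta\big\{\|y-X\beta\|_2^2+4\Lambda\|\beta\|_1\big\}\quad\text{or}\quad \hat\beta\in\arg\min\big\{\|\beta\|_1:\ \|X^T(y-X\beta)\|_\infty\le\Lambda\big\}.$$
By a union bound, the event $\mathcal E=\{\|X^Tz\|_\infty\le\Lambda\}$ has probability at least $1-1/p$. The following lemma is standard [BRT09, dC14].

**Lemma 6** — *Suppose that $X$ satisfies (7) with some $K\ge1$, and that $\beta^\star\in\Theta_s$. On $\mathcal E$, the error $\gamma=\hat\beta-\beta^\star$ satisfies*
$$\|X\gamma\|_2\le9K\Lambda\sqrt s,\qquad \|\gamma\|_1\le40K^2\Lambda s .$$

*Proof* — Both estimators satisfy
$$\|X\gamma\|_2^2\le2\Lambda\|\gamma\|_1+4\Lambda\big(\|\beta^\star\|_1-\|\hat\beta\|_1\big).$$
For the lasso, compare the criterion at $\hat\beta$ and at $\beta^\star$. For the Dantzig selector, use $\|X^TX\gamma\|_\infty\le2\Lambda$ and $\|\hat\beta\|_1\le\|\beta^\star\|_1$.

If $S$ indexes the $s$ largest coordinates of $\beta^\star$, then
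$$\|\beta^\star\|_1-\|\hat\beta\|_1\le2\|\gamma_S\|_1-\|\gamma\|_1+2s\Lambda .$$
Combining these inequalities with (7), we get
$$\|X\gamma\|_2^2+\Lambda\|\gamma\|_1\le8K\Lambda\sqrt s\,\|X\gamma\|_2+8\Lambda^2s\le\tfrac12\|X\gamma\|_2^2+40K^2\Lambda^2s.\qquad\square$$

**Theorem 5** — *Fix $L\ge2$, $A>1$ and $\eta\in(0,1/2]$. Let $s\ge C$, $2s\le p\le s^A$ and $2\le k\le s^c$. There is an explicit graph with*
$$n\le s^{1+\eta},\qquad d\le k^{1/L}(\log p)^C,$$
*such that the following holds for $X=\Phi/\sqrt d$. For every $\beta^\star\in\Theta_s$, with probability at least $1-1/p$,*
$$\|X\hat\beta-X\beta^\star\|_2\le C\Lambda\sqrt s,\qquad \|\hat\beta-\beta^\star\|_2\le C\Lambda\,s/k .$$

*Proof* — Let $G$ be given by Theorem 3(2), with $\eta/(2A)$ in place of $\eta$. We may assume $c\le1/4$. The graph $G$ has at most $s^{\eta/2}$ right vertices, so its decoder has $\tau\le2^Ls^{1/4}$.

Take the product of $G$ with a $(2s,1/18)$-expander from Theorem 1, with $\alpha=\eta/4$. The bounds on $n$ and $d$ follow. By Lemmas 2 and 1, the product satisfies (7). So Lemma 6 applies and gives the prediction bound.

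Let $S$ index the $s$ largest coordinates of $\gamma=\hat\beta-\beta^\star$. Then $\|\gamma_{S^c}\|_2\le\|\gamma\|_1/\sqrt s\le C\Lambda\sqrt s$. Lemma 3 gives
$$\|\gamma_S\|_2\le\frac2k\|\gamma\|_1+\sqrt2\,\tau\|X\gamma\|_2\le C\Lambda\big(s/k+s^{3/4}\big).$$
We conclude since $k\le s^{1/4}$. □

For $k=s^c$ and large $s$, we have $k\ge d^{L-1}$. This is the bound announced in the introduction.

The theorem also gives a result in model selection. Select the indices $i$ with $|\hat\beta_i|>C\Lambda s/k$. This rule selects no zero coefficient, and it selects every coefficient larger than $2C\Lambda s/k$ in magnitude. The next proposition shows that no procedure can match it on a random graph.

**Proposition 4 (Random Graphs)** — *Let $X=\Phi/\sqrt d$ come from the random graph of Section 2, and put*
$$M=\min\Big(\frac{\delta\Lambda s}{2d},\ \sigma\sqrt{\frac{\delta(p-1)}n}\Big).$$
*With probability at least $1-2\delta$ over the graph, every estimator $\check\beta=\check\beta(X,y)$ satisfies*
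$$\sup_{\beta^\star\in\Theta_s}\mathbb P\big(|\check\beta_1-\beta^\star_1|\ge M/2\big)\ge1/4 .$$

*Proof* — Take $w$ from Proposition 1(2). The vectors $0$ and $Mw$ belong to $\Theta_s$, and their first coordinates differ by $M$. Since $\|MXw\|_2\le\sigma$, the two laws of $y$ are at total variation distance less than $1/2$. Any test between them errs with probability at least $1/4$ under one of the two. □

If $n\le s^{3/2}$ and $s^4\le p\le s^A$, then $M$ is of order $\Lambda s/d$ for fixed $\delta$.

## 6 Minimax Estimation below Degree $\sqrt s$

For any design with unit columns, the minimax $\ell_2$ error over $s$-sparse vectors is at least of order $\sigma\sqrt{s\log(p/s)}$ [CD13]. This is of order $\Lambda\sqrt s$ when $p\ge s^2$.

**Theorem 6** — *Fix $A>1$ and $\eta\in(0,1/2]$. Let $s\ge C$ and $2s\le p\le s^A$. There is an explicit nonnegative matrix $X$ with unit columns, at most $s^{1+\eta}$ rows, and at most $s^{1/2-c}$ nonzero entries per column, with the following property. A polynomial-time estimator $\bar\beta$ satisfies, for every $\beta^\star\in\Theta_s$,*
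$$\|\bar\beta-\beta^\star\|_2\le C\sigma\sqrt{s\log p}$$
*with probability at least $1-2/p$.*

The design is a stack of boundedly many graphs. One of them controls the few largest errors, and this is where the barrier has to be broken. The others control the remaining errors, one range of ranks at a time.

*Proof* — *The design.* Let $\kappa=\kappa(2A,\eta/2)$ be as in Theorem 3(3). Fix an integer $J$ such that $\theta=1/(2J)$ is at most $\min(\kappa/4,\eta/16)$. Put $k=s^{1/2+\theta}$ and $r_j=\lceil s^{j/J}\rceil$.

Since $p\le k^{2A}$, Theorem 3(3) gives a graph $G_0$ with a $(1/k,4,\tau_0)$-decoder and
$$d_0\le Ck^{1-\kappa}\le Cs^{1/2-\theta},\qquad n_0\le Ck^{2+\eta/2}\le Cs^{1+\eta/2},\qquad \tau_0\le Cs^{1/4}.$$

For $1\le j<J$, let $G_j$ be the product of two graphs.

- The first is the Reed–Solomon graph with $D=\lceil\log_2p\rceil$, where $Q$ is the least power of two with $Q\ge D\sqrt{s/r_j}$. It has a $(\sqrt{r_j/s},1,1)$-decoder.
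- The second is a $(2r_{j+1},1/18)$-expander from Theorem 1, with $\alpha=\eta/4$.

Up to powers of $\log p$, the graph $G_j$ has degree at most $s^{1/2-\theta}$ and at most $s^{1+\eta/4+2\theta}$ right vertices.

Let $X^{(j)}$ be the adjacency matrix of $G_j$, scaled to have unit columns. Let $X$ be the stack of the matrices $X^{(j)}/\sqrt J$, for $0\le j<J$. For large $s$ it has the stated size and sparsity, with $c=\theta/2$.

Since $G_{J-1}$ is a $(2s,1/18)$-expander, $X$ satisfies (7) with $K=\frac98\sqrt J$. We work on $\mathcal E$, so that Lemma 6 applies to $\gamma=\hat\beta-\beta^\star$.

*The small errors.* Let $\gamma^*_1\ge\gamma^*_2\ge\cdots$ be the sorted magnitudes of the coordinates of $\gamma$. Fix $1\le j<J$. Apply Lemma 3 to $G_j$, with $S$ indexing the $r_{j+1}$ largest coordinates of $\gamma$. Let $T\subset S$ index the $r_j$ largest entries of $f$. Then
$$\Big(\sum_{r_j<i\le r_{j+1}}(\gamma_i^{*})^2\Big)^{1/2}\le\|\gamma_{S\setminus T}\|_2\le\frac{\|f\|_1}{\sqrt{r_j}}+\|g\|_2\le\frac{2\|\gamma\|_1}{\sqrt s}+\sqrt{2J}\,\|X\gamma\|_2 .$$
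The coordinates of rank greater than $r_J=s$ have $\ell_2$ norm at most $\|\gamma\|_1/\sqrt s$. Summing over $j$, we obtain
$$\Big(\sum_{i>r_1}(\gamma_i^{*})^2\Big)^{1/2}\le C\Lambda\sqrt s .\tag{10}$$

*The large errors.* Rescale the decoder of $G_0$ and extend it by zeros. This gives vectors $\tilde v_i$ with
$$\langle\tilde v_i,X_i\rangle=1,\qquad |\langle\tilde v_i,X_{i'}\rangle|\le1/k\ \ (i'\ne i),\qquad \|\tilde v_i\|_2\le\sqrt J\,\tau_0 .$$
As in the debiasing method of [ZZ14, JM14], set $\tilde\beta_i=\hat\beta_i+\langle\tilde v_i,y-X\hat\beta\rangle$. Then
$$\tilde\beta_i-\beta^\star_i=\gamma_i-\langle\tilde v_i,X\gamma\rangle+\langle\tilde v_i,z\rangle .$$
Outside an event of probability at most $1/p$, we have $|\langle\tilde v_i,z\rangle|\le\sqrt J\tau_0\Lambda$ for all $i$. In that case
$$\|\tilde\beta-\beta^\star\|_\infty\le\rho:=40K^2\Lambda s/k+\sqrt J\,\tau_0\Lambda\le C\Lambda s^{1/2-\theta}.$$

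Define $\bar\beta_i$ as the point of $[\tilde\beta_i-\rho,\tilde\beta_i+\rho]$ nearest to $\hat\beta_i$. This interval contains $\beta_i^\star$, so
$$|\bar\beta_i-\beta_i^\star|\le\min(|\gamma_i|,2\rho).$$
With (10) and $r_1\le2s^{2\theta}$, it follows that
$$\|\bar\beta-\beta^\star\|_2\le2\rho\sqrt{r_1}+C\Lambda\sqrt s\le C\Lambda\sqrt s.\qquad\square$$

For $p\ge s^4$, Proposition 4 shows that a random graph of the same size and degree has minimax error at least of order $\Lambda s^{1/2+c}$. The explicit design is therefore better by a power of $s$.

We do not prove that the trade-off (3) is optimal. In particular, we do not know whether degree $k^{1-c}(\log p)^{O(1)}$, with an absolute constant $c>0$, is compatible with $n=(k\log p)^{O(1)}$ for all $p$.
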